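# Oblivious Integral Routing for Power Cost with Startup Charges and Economies of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected network with $m$ edges and traffic requests of demand at least 1, we wish to place each request on one path, chosen without knowledge of the other requests, so as to minimize $\sum_e f(l_e)$, where $l_e$ is the load of edge $e$. For $f(x)=x^\alpha$ with a constant $\alpha>1$, Shi, Zhang, Wu and Liu showed that the optimal competitive ratio is $m^{\frac{\alpha-1}{\alpha+1}}$ up to polylogarithmic factors. We ask what happens when the cost also rewards sharing an edge, as it does when idle links can be switched off.

We determine the optimal worst-case ratio, up to factors polylogarithmic in $m$, for every nondecreasing $f$ such that $f(x)/x^\alpha$ is nonincreasing and has a positive limit. In the standard energy model, where each used edge costs $\sigma+x^\alpha$, the ratio is
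$$\tilde\Theta\Big(\min\Big\{\big((1+\sigma)m^{\alpha-1}\big)^{\frac1{\alpha+1}},\ m^{1-\frac1\alpha}\Big\}\Big).$$
To the same accuracy, we determine the ratio for $f(x)=x^p$ with an unknown $p\in[\beta,\alpha]$, where $0\le\beta\le1$, and the tradeoff between the ratio and the number of random bits per request. The upper bounds come from one algorithm, which follows fixed paths outside a small backbone and spreads traffic only inside it.

*Keywords:* Oblivious Routing, Integral Routing, Startup Cost, Competitive Ratio, Energy Efficiency

## 1. Introduction

An instance of our routing problem consists of a connected undirected network $G(V,E)$ with $m=|E|\ge2$ edges and a finite set of traffic requests $R_1,R_2,\dots$. Request $R_k$ has distinct endpoints $s_k,t_k$ and a demand $d_k\ge1$, and it must be sent along a single path. If the total demand crossing edge $e$ is $l_e$, the cost is $\sum_e f(l_e)$. The function $f$ is the same on all edges, and $f(0)=0$.

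The function $f(x)=x^\alpha$ models the dynamic power of a speed-scalable device. A device also draws static power whenever it is on, so the usual model in energy-efficient network design is $f(x)=\sigma+x^\alpha$ for $x>0$ [1, 2, 3]. The two terms conflict. The startup charge $\sigma$ favors gathering traffic on few edges, and the term $x^\alpha$ favors spreading it.

An *oblivious integral routing algorithm* prepares a template, which assigns a distribution over $s$–$t$ paths to each node pair. Every request then draws its path from the template independently. Its *competitive ratio* is the supremum, over request sets, of its expected cost divided by the cost $\mathrm{OPT}$ of the best integral routing. Our upper bounds use one fixed template. Our lower bounds also allow a *shared seed*, meaning that the template itself is random and hidden from the adversary. The *optimal ratio* is the best ratio achievable on the worst network with $m$ edges.

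Oblivious routing is understood on each side of the conflict. Concave costs admit polylogarithmic ratios [13]. For $x^\alpha$, Shi et al. [22] showed that the optimal exponent of $m$ is $\frac{\alpha-1}{\alpha+1}$. This leads to our question: *how well can an oblivious algorithm do when it cannot know whether its requests should be gathered or spread?* To our knowledge, this question has not been studied.

### 1.1. Our Results

Fix $\alpha>1$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$, and a tilde additionally hides a factor $(\log m)^{O(1)}$. Nothing hidden depends on $f$ or on the requests.

Let $\mathcal F_\alpha$ be the class of cost functions that are positive and nondecreasing on $[1,\infty)$ and for which $f(x)/x^\alpha$ is nonincreasing there. We say that $f\in\mathcal F_\alpha$ has *degree* $\alpha$ if $\lim_{x\to\infty}f(x)/x^\alpha>0$. Examples are all finite sums $\sum_i c_ix^{p_i}$ with $c_i>0$, $p_i\ge0$ and $\max_i p_i=\alpha$.

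For real $K\ge1$, the largest saving from merging at most $K$ equal loads is
$$S_f(K)=\sup\Big\{\frac{n f(x)}{f(nx)}\ :\ x\ge1,\ n\in[1,K]\Big\}.$$
Since $f$ is nondecreasing, $S_f(K)\le S_f(K')\le (K'/K)S_f(K)$ for $K\le K'$. Thus $S_f$ is continuous and $1\le S_f(K)\le K$. It follows that the equation
$$\Big(\frac m{K^\alpha}\Big)^{\alpha-1}=K^{\alpha-1}S_f(K)\tag{1}$$
has a unique solution $K_f\in[1,m^{1/\alpha}]$. Let $\rho_f(m)$ be the common value of the two sides at $K_f$.

**Theorem 1.** *Given $G$ and $K\in[1,m^{1/\alpha}]$, one can compute in expected polynomial time a template that uses $\lceil\alpha\log_2K\rceil$ random bits per request and, for every $f\in\mathcal F_\alpha$ simultaneously, has competitive ratio*
$$\tilde O\big((m/K^\alpha)^{\alpha-1}+K^{\alpha-1}S_f(K)\big).$$
*In particular, $K=K_f$ gives the ratio $\tilde O(\rho_f(m))$ for $f$.*

**Theorem 2.** *For every $f$ of degree $\alpha$ and every $m$, there is a simple planar network with $m$ edges on which every oblivious integral routing algorithm has ratio $\Omega(\rho_f(m))$. This holds even if the algorithm has a shared seed and each request knows its own demand.*

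So the optimal ratio is $\tilde\Theta(\rho_f(m))$ for every cost function of degree $\alpha$. The standard energy model is a special case.

**Theorem 3.** *For $f(x)=\sigma+x^\alpha$ with $\sigma\ge0$, the optimal ratio is*
$$\tilde\Theta\Big(\min\Big\{\big((1+\sigma)m^{\alpha-1}\big)^{\frac1{\alpha+1}},\ m^{1-\frac1\alpha}\Big\}\Big).$$

For $\alpha=2$, the ratio rises from $m^{1/3}$ at $\sigma=0$ to $m^{1/2}$ at $\sigma=m^{1/2}$ and then stays there.

The algorithm of [22] is *function-oblivious*: it handles $x^p$ for all $p\in[1,\alpha]$ at once. We find the price of extending this interval into the concave range.

**Theorem 4.** *Let $0\le\beta\le1$. If one algorithm must serve all the functions $x^p$ with $p\in[\beta,\alpha]$, the optimal ratio is $\tilde\Theta\big(m^{(\alpha-1)(\alpha-\beta)/(\alpha^2-\beta)}\big)$.*

Shi et al. also proved that deterministic algorithms have ratio $\Omega(m^{\alpha-1})$, while their algorithm uses $O(\log m)$ random bits per request. We determine the tradeoff between these two points.

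**Theorem 5.** *Let $f$ have degree $\alpha$ and let $b\ge0$ be an integer. With at most $b$ random bits per request, the optimal ratio is $\tilde\Theta\big(\rho_f(m)+(m/2^b)^{\alpha-1}\big)$.*

For the original cost $x^\alpha$, this shows that $\frac{\alpha}{\alpha+1}\log_2m\pm O(\log\log m)$ bits are necessary and sufficient for the ratio $\tilde O(m^{\frac{\alpha-1}{\alpha+1}})$. In that case our bound has a higher power of $\log m$ than the bound in [22], but it does not depend on the largest demand.

The main technical step is Theorem 14. It provides fixed paths and a backbone of fewer than $h$ edges, for any $h\in[1,m]$. By changing these paths only inside the backbone, one can imitate any routing with a loss of $\tilde O(1)$ in length and $\tilde O(m/h)$ in congestion at the same time.

### 1.2. Related Works

Routing with startup charges has been studied mainly for algorithms that see the traffic. For undirected networks with the cost $\sigma+x^\alpha$, Andrews et al. [1] gave a polylogarithmic approximation, and Antoniadis et al. [3] gave a polylogarithmically competitive online algorithm. More general requests and costs are treated in [8, 20]. Emek et al. [9] considered requests that know only the distribution of the other requests, and explicitly left out the startup term. Ilsen et al. [14] choose the links to switch off without knowing the traffic, but their guarantee allows the routing to depend on it.

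Among oblivious algorithms, Gupta et al. [13] handle subadditive costs, and Englert and Räcke [10] handle $x^\alpha$ with splittable flow. Hop-constrained oblivious routing [12] controls length and congestion together once a hop bound is supplied. Semi-oblivious routing [24] chooses among precomputed paths after seeing the traffic. Krizanc et al. [17] proved a tradeoff between randomness and delivery time for oblivious packet routing.

The closest work is [22]. Since $\sigma+x^\alpha\le(1+\sigma)x^\alpha$, its guarantee carries over to startup charges at the loss of a factor $1+\sigma$. That paper also gives a general framework based on path-additive routing matrices. Proposition 13 shows that every algorithm in this framework has ratio $\Omega(m)$ on a cycle when $\sigma$ is large.

Several of our ingredients are borrowed. The lower bound uses the network of [22] with other parameters, and the analysis through matrix norms follows [10, 22]. The fixed paths use hierarchical sparse covers [5], in the spirit of [13, 23]. Building a backbone by sampling is the idea behind [3], where the sample is taken from the actual requests. Our sampling step combines cut sampling [15] with a low-stretch tree, as in the constructions of [16, 19].

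### 1.3. Organization

Section 2 collects the tools, and Section 3 proves the lower bounds. Section 4 describes the algorithm. Section 5 analyzes its random choices for a given backbone, and Section 6 constructs the backbone. Section 7 derives Theorems 3–5 and an additive guarantee. Section 8 concludes.

## 2. Probabilistic and Combinatorial Tools

We write $\mathbf 1_A$ for the indicator vector of $A$, $\preccurlyeq$ for entrywise comparison, and $\mathrm{abs}$ for entrywise absolute value. For a vector $u$, we put $u(A)=\sum_{e\in A}u(e)$. For matrices, $\|\cdot\|_p$ is the induced norm. Thus $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_\infty$ is the largest absolute row sum.

Orient the edges arbitrarily. For $\varphi\in\mathbb R^E$, let $\partial\varphi(v)$ be its net outflow at $v$. Then $\varphi$ is a *circulation* if $\partial\varphi=0$, and a *unit $s$–$t$ flow* if $\partial\varphi=\mathbf 1_s-\mathbf 1_t$. A simple $s$–$t$ path $P$ defines a unit flow $\vec P$ with $\mathrm{abs}(\vec P)=\mathbf 1_P$. The set of edges with exactly one end in $U\subseteq V$ is $\delta(U)$.

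**Lemma 6** (Rosenthal [21])**.** *If $Y_1,Y_2,\dots$ are independent random variables in $[0,1]$ and $\mu=\sum_i\mathbb E Y_i$, then $\mathbb E(\sum_iY_i)^\alpha=O(\mu+\mu^\alpha)$.*

The objects in the next four lemmas can be computed in polynomial time.

**Lemma 7** (Sparse covers [5])**.** *For every integer $r\ge1$, there is a family of node sets, called clusters, with the following properties. Every ball of radius $r$ lies in some cluster. Every node lies in $O(\log m)$ clusters. Every cluster $C$ has a center $o(C)$ within distance $O(r\log m)$ of all its nodes.*

**Lemma 8** (Low-stretch trees [7])**.** *For every $u\in\mathbb R_{\ge0}^E$, there is a spanning tree $T$ with $\sum_e u(e)\,|T[e]|=\tilde O(\|u\|_1)$, where $T[e]$ is the tree path between the ends of $e$.*

The cited theorem gives polylogarithmic average stretch for multigraphs. The form above follows by replacing $e$ with $1+\lfloor m\,u(e)/\|u\|_1\rfloor$ parallel copies.

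**Lemma 9** (Flow-cut gap [4, 18])**.** *Consider demands between node pairs of a connected graph with at most $m$ edges. If every cut with $j$ edges separates a total demand of at most $\kappa j$, then the demands can be routed fractionally with load $O(\kappa\log m)$ on every edge.*

**Lemma 10.** *Let $H\subseteq E$ and $p\in\{1,\alpha\}$. There is an $E\times E$ matrix $Q$ such that:*

1. *$Q$ is block diagonal with blocks $H$ and $E\setminus H$, and the second block is the identity;*
2. *$\partial Q\varphi=\partial\varphi$ for all $\varphi$;*
3. *$Qz=0$ for every circulation $z$ supported on $H$;*
4. *$\|\mathrm{abs}(Q)\|_p=O(\log m)$.*

*Proof.* It suffices to treat each component of $(V,H)$ separately. A decomposition tree of a component has its nodes as leaves. It maps internal tree nodes to nodes of the component and tree edges to paths between their images. It routes a pair along the walk obtained from their tree path.

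By [10, 6], and by [11] for $p=1$, there is a distribution over such trees with the following property (see also [22, Lemma 14]). The matrix whose column $e$ is the expected load, counted with multiplicity, of routing the ends of $e$ has induced $p$-norm $O(\log m)$.

Let $\omega(v)$ be the expected signed flow along the walk from the leaf $v$ to the root. For $e=(a,b)$, put $Q\mathbf 1_e=\omega(a)-\omega(b)$. This is a unit $a$–$b$ flow, which gives item 2. For $\varphi$ supported on the component, $Q\varphi=\sum_v\partial\varphi(v)\,\omega(v)$, which gives item 3. The two walks cancel above the common ancestor of $a$ and $b$, so $\mathrm{abs}(Q)$ is dominated by the load matrix. This gives item 4. For $p=1$, such a $Q$ can also be found by linear programming. □

## 3. Lower Bounds on the Competitive Ratio

In Lemmas 11 and 12 the algorithm may have a shared seed, and each request may know its demand. Shortcutting never increases the cost, so we assume there that all paths are simple.

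**Lemma 11.** *Let $f_1$ have degree $\alpha$, let $f_2\in\mathcal F_\alpha$, and let $1\le K\le m^{1/\alpha}$. There is a simple planar network with $m$ edges on which every algorithm has ratio $\Omega((m/K^\alpha)^{\alpha-1})$ for $f_1$ or ratio $\Omega(K^{\alpha-1}S_{f_2}(K))$ for $f_2$.*

*Proof.* Every ratio is at least 1, so we may assume that $m$ is large in terms of $\alpha$. Put
$$\tau=\lfloor K^{\alpha-1}\rfloor+1,\qquad \Delta=\lfloor(m-1)/\tau\rfloor\ge m/(4\tau).$$
Join two nodes $s,t$ by one edge and by $\Delta$ internally disjoint *long paths* of length $\tau$. Add pendant edges until there are $m$ edges.

Choose $d\ge1$ and an integer $n\in[1,K]$ with $nf_2(d)/f_2(nd)\ge S_{f_2}(K)/4$. This is possible because rounding $n$ down loses a factor of at most 2. All requests will join $s$ to $t$ and have demand $d$.

Given the seed, let $p_0$ be the probability that such a request takes the direct edge, and let $p_i$ be the probability that it takes the $i$-th long path. Call that path *rare* if $p_i\le1/K$ and *frequent* otherwise. We consider two cases.

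1. *The rare paths have expected total probability at least $1/3$.* Issue $n$ requests. A rare path has $np_i\le1$, so it is used with probability $1-(1-p_i)^n\ge np_i/2$. The expected $f_2$-cost is therefore at least $\tau nf_2(d)/6$. The direct edge can carry all requests at cost $f_2(nd)$. The ratio is at least $\tau S_{f_2}(K)/24$.

2. *Otherwise,* either $\mathbb Ep_0\ge1/3$ or the frequent paths have expected total probability at least $1/3$. A frequent path satisfies $\tau p_i^\alpha\ge p_i$. In both cases,
$$\mathbb E\Big[p_0^\alpha+\tau\sum_{i\ge1}p_i^\alpha\Big]\ge3^{-\alpha}.$$
Let $\gamma=\lim f_1(x)/x^\alpha$, so that $f_1(x)\ge\gamma x^\alpha$ for every load $x$. Issue $q\Delta$ requests, where $q$ is an integer so large that $f_1(qd)\le2\gamma(qd)^\alpha$. By Jensen's inequality, the expected $f_1$-cost is at least $\gamma(q\Delta d/3)^\alpha$. Placing $q$ requests on each long path costs at most $2\gamma\Delta\tau(qd)^\alpha$. The ratio is
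$$\Omega(\Delta^{\alpha-1}/\tau)=\Omega(m^{\alpha-1}/\tau^\alpha)=\Omega\big((m/K^\alpha)^{\alpha-1}\big).\qquad\square$$

*Proof of Theorem 2.* Apply Lemma 11 with $f_1=f_2=f$ and $K=K_f$. □

**Lemma 12.** *For $f$ of degree $\alpha$, there is a network with $m$ edges on which every algorithm using at most $b$ random bits per request has ratio $\Omega((m/2^b)^{\alpha-1})$.*

*Proof.* Join $s,t$ by $\Delta=\lfloor m/2\rfloor$ paths of length 2, and add a pendant edge if $m$ is odd. Given the seed, a unit request chooses among at most $2^b$ paths, so $\sum_ip_i^\alpha\ge2^{-b(\alpha-1)}$. Issue $q\Delta$ unit requests as in the second case above. The expected cost is at least $2\gamma(q\Delta)^\alpha2^{-b(\alpha-1)}$, whereas $\mathrm{OPT}\le4\gamma\Delta q^\alpha$. □

Next we show that the framework of [22, Section 7.1] cannot give Theorem 3. For a fixed template, let $p(g;s,t)$ be the probability that a request between $s$ and $t$ crosses the edge $g$. The framework requires *path-additivity*: for every edge $g$ and every simple $s$–$t$ path $P$,
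$$p(g;s,t)\le\sum_{\{a,b\}\in P}p(g;a,b).$$

**Proposition 13.** *On a cycle of even length $m\ge8$, every fixed path-additive template has ratio $\Omega(m)$ for $f(x)=\sigma+x^\alpha$ with $\sigma\ge m^\alpha$.*

*Proof.* Take antipodal nodes $s,t$ and a middle edge of each arc between them. One of these two edges, say $g$, has $p(g;s,t)\ge1/2$. Path-additivity along the other arc gives an edge $\{a,b\}$ of that arc with $p(g;a,b)\ge1/m$.

Issue $m$ unit requests between $a$ and $b$. With probability at least $1/2$, one of them reaches $g$ and so uses $\Omega(m)$ distinct edges. The expected cost is $\Omega(m\sigma)$, whereas $\mathrm{OPT}\le\sigma+m^\alpha\le2\sigma$. □

## 4. Algorithm Description

**Definition 1.** A *backbone system* consists of an edge set $H$, called the backbone, and a simple *default path* $\pi_{s,t}$ for every pair of distinct nodes. A nonnegative $E\times E$ matrix $N$ is a *certificate* for the system if the following holds. For all $s,t$ and every simple $s$–$t$ path $P$, there is a unit $s$–$t$ flow $\varphi$ with
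$$\varphi=\vec\pi_{s,t}\ \text{ on }E\setminus H,\qquad \mathrm{abs}(\varphi)\preccurlyeq N\mathbf 1_P.$$

The flow $\varphi$ may depend on $P$, which will be the unknown optimal path. It appears only in the analysis. The following theorem is proved in Section 6.

**Theorem 14.** *For every real $h\in[1,m]$, one can compute in expected polynomial time a backbone system with $|H|<h$ and a certificate $N$ such that*
$$\|N\|_1=\tilde O(1),\qquad\|N\|_\infty=\tilde O(m/h).$$

Our algorithm, Backbone-Routing, has a parameter $K\in[1,m^{1/\alpha}]$. Put $h=K^\alpha$ and $b=\lceil\log_2h\rceil$. There are two phases.

1. **Precomputation Phase.** Compute a backbone system by Theorem 14. Compute $Q$ by Lemma 10 for this $H$ and $p=\alpha$. For every pair, form the unit flow $F_{s,t}=Q\vec\pi_{s,t}$ and convert it into a list of $2^b$ paths by Lemma 15 below.
2. **Selection Phase.** Each request independently takes a uniformly random entry from the list of its pair.

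**Lemma 15.** *One can compute in polynomial time a list of $2^b$ simple $s$–$t$ paths, with repetitions allowed, such that a uniformly random entry contains each edge $g$ with probability at most $2|F_{s,t}(g)|$.*

*Proof.* Cancel directed flow cycles in $F_{s,t}$. What remains is a convex combination $\sum_i\lambda_i\vec P_i$ of simple path flows that agree in sign with $F_{s,t}$. Hence $\sum_i\lambda_i\mathbf 1_{P_i}\preccurlyeq\mathrm{abs}(F_{s,t})$.

All these flows are supported on $\pi_{s,t}\cup H$. Since $\pi_{s,t}$ is acyclic, the unit $s$–$t$ flows on this edge set form an affine space of dimension at most $|H|$. By Carathéodory's theorem, we can reduce the combination to at most $|H|+1\le2^b$ paths. Then $\sum_i\lfloor2^{b+1}\lambda_i\rfloor\ge2^b$, so we can fill the list using each $P_i$ at most $2^{b+1}\lambda_i$ times. □

## 5. Randomized Path Selection

In this section we deduce Theorem 1 from Theorem 14. Fix $f\in\mathcal F_\alpha$ and a nonempty request set. Let $P_k$ be the simple paths of an optimal routing, and put
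$$x=\sum_kd_k\mathbf 1_{P_k},\qquad F_k=F_{s_k,t_k},\qquad B=\mathrm{abs}(Q)N.$$

**Lemma 16.** *For every request, $\mathrm{abs}(F_k)\preccurlyeq B\mathbf 1_{P_k}$.*

*Proof.* Let $\varphi$ be the flow that the certificate provides for $P_k$. The difference $\vec\pi_{s_k,t_k}-\varphi$ is a circulation supported on $H$, so $Q$ maps it to zero. Thus $F_k=Q\varphi$, and the claim follows from $\mathrm{abs}(\varphi)\preccurlyeq N\mathbf 1_{P_k}$. □

**Lemma 17.** *For every $A\subseteq E$, the vectors $B\mathbf 1_A$ and $N\mathbf 1_A$ agree outside $H$, and*
$$\|B\mathbf 1_A\|_\alpha^\alpha=\tilde O\big((m/h)^{\alpha-1}|A|\big),\qquad\|B\mathbf 1_A\|_1=\tilde O\big(K^{\alpha-1}|A|\big).$$

*Proof.* The first claim follows from the block form of $Q$. The second follows from $\|\mathrm{abs}(Q)\|_\alpha=O(\log m)$ and
$$\|N\mathbf 1_A\|_\alpha^\alpha\le\|N\mathbf 1_A\|_\infty^{\alpha-1}\|N\mathbf 1_A\|_1\le\|N\|_\infty^{\alpha-1}\|N\|_1|A|.$$
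For the third, each column of $Q$ has at most $h$ nonzero entries and has $\alpha$-norm $O(\log m)$. Hölder's inequality gives $\|Q\|_1=\tilde O(h^{1-1/\alpha})=\tilde O(K^{\alpha-1})$. □

**Lemma 18.** *For all $L,X\ge1$,*
$$f(L)\le f(X)\Big[\Big(\frac LX\Big)^\alpha+S_f(K)\Big(\frac LX+\frac1K\Big)\Big].$$

*Proof.* If $L\ge X$, then $f(L)\le f(X)(L/X)^\alpha$. Otherwise put $y=\max\{L,X/K\}$. Then $y\ge1$ and $X/y\in[1,K]$, so $f(L)\le f(y)\le S_f(K)f(X)\,y/X$. □

*Proof of Theorem 1.* We first group the edges used by the optimum according to their cost. Let $f_{\max}=\max_ef(x(e))$ and $J=\lceil\log_2m\rceil+1$. For $1\le j<J$, put
$$A_j=\{e:\ 2^{-j}f_{\max}<f(x(e))\le2^{1-j}f_{\max}\}.$$
Let $A_J$ contain the remaining edges with $x(e)>0$. Each of these costs at most $f_{\max}/m$. Discard the empty classes and put $X_j=\max_{e\in A_j}x(e)$. Then
$$\sum_j|A_j|f(X_j)\le3\,\mathrm{OPT}.\tag{2}$$

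Next we divide the algorithm's load among the classes. By Lemma 16, whenever $F_k(g)\ne0$ we can fix an index $j=j(k,g)$ with
$$|F_k(g)|\le J\cdot(B\mathbf 1_{P_k\cap A_j})(g).\tag{3}$$
In particular, $P_k$ meets $A_j$, so $d_k\le X_j$.

Let $L_j(g)$ be the random load placed on $g$ by the requests with $j(k,g)=j$. It is a sum of independent variables in $[0,X_j]$, and it is either zero or at least 1. Since $l_g=\sum_jL_j(g)\le J\max_jL_j(g)$ and $f\in\mathcal F_\alpha$,
$$f(l_g)\le J^\alpha\sum_jf(L_j(g)).\tag{4}$$

Fix $j$ and put $\mu(g)=\mathbb EL_j(g)/X_j$. We have $\sum_kd_k\mathbf 1_{P_k\cap A_j}\preccurlyeq X_j\mathbf 1_{A_j}$. Together with Lemma 15 and (3), this gives
$$\mu\preccurlyeq2J\cdot B\mathbf 1_{A_j}.\tag{5}$$

We also need to bound the support of $\mu$. Suppose $g\notin H$ and $\mu(g)>0$. Then some request has $j(k,g)=j$, and $|F_k(g)|=1$ because $F_k$ coincides with a path flow outside $H$. So (3) gives $(N\mathbf 1_{A_j})(g)\ge1/J$. At most $J\|N\|_1|A_j|$ edges satisfy this. Hence
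$$|\operatorname{supp}\mu\setminus H|=\tilde O(|A_j|),\qquad|\operatorname{supp}\mu|\le K^\alpha+\tilde O(|A_j|).\tag{6}$$

Lemmas 18 and 6 now yield
$$\sum_g\mathbb Ef(L_j(g))\le f(X_j)\Big[O\big(\|\mu\|_\alpha^\alpha+\|\mu\|_1\big)+S_f(K)\Big(\|\mu\|_1+\frac{|\operatorname{supp}\mu|}K\Big)\Big].$$
By (5), (6), Lemma 17 and $|A_j|\ge1$, the right side is at most
$$|A_j|f(X_j)\cdot\tilde O\big((m/h)^{\alpha-1}+K^{\alpha-1}S_f(K)\big).$$
Summing over $j$ and using (2) and (4) proves the ratio. The template depends only on $G$, $\alpha$ and $K$, and it uses $b$ bits per request. □

## 6. Constructing the Backbone

We now prove Theorem 14. We first choose default paths whose edges can be charged to any competing path. We then sample a backbone that removes the resulting congestion while controlling length on average. Repeating the sampling turns this average into a bound for every column of $N$.

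### 6.1. Default Paths

**Lemma 19.** *One can compute simple paths $\pi_{s,t}$ and a nonnegative matrix $M$ with $\|M\|_1=O(\log^4m)$ such that $\mathbf 1_{\pi_{s,t}}\preccurlyeq M\mathbf 1_P$ for every simple $s$–$t$ path $P$.*

*Proof.* Let $i_0=\lfloor\log_2m\rfloor$. For $0\le i\le i_0+2$, let $\mathcal C_i$ be the cover from Lemma 7 for radius $2^i$. For every node $v$, fix a cluster $C_i(v)\in\mathcal C_i$ containing the ball of radius $2^i$ around $v$, and let $o_i(v)$ be its center. Fix a shortest path $[a,b]$ for every unordered node pair. Define the columns of $M$ by
$$M\mathbf 1_e=\sum_{v\in e}\mathbf 1_{[v,o_0(v)]}+\sum_{i=0}^{i_0}2^{-i}\sum_{\substack{C\in\mathcal C_i,\ C'\in\mathcal C_{i+1}\cup\mathcal C_{i+2}\\ e\subseteq C\cap C'}}\mathbf 1_{[o(C),o(C')]}.$$
For each $i$, the inner sum has $O(\log^2m)$ terms, each a path of length $O(2^i\log m)$. Hence $\|M\|_1=O(\log^4m)$.

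Suppose $2^r\le\operatorname{dist}(s,t)<2^{r+1}$. Join consecutive nodes of the sequence
$$s,\ o_0(s),\dots,o_r(s),\ o_{r+2}(s),\ o_r(t),\dots,o_0(t),\ t$$
by the fixed shortest paths, which we call legs. Let $\pi_{s,t}$ be a simple $s$–$t$ path inside this walk. It suffices to show that $M\mathbf 1_P\ge1$ on every leg.

The first and last legs are covered by the first and last edges of $P$. Every other leg joins the centers of some $C\in\mathcal C_i$ and $C'\in\mathcal C_{i+1}\cup\mathcal C_{i+2}$ with $i\le r$, where $C\cap C'$ contains the ball of radius $2^i$ around $s$ or around $t$. For the leg from $o_{r+2}(s)$ to $o_r(t)$, this uses $\operatorname{dist}(s,t)+2^r<2^{r+2}$.

Since $P$ has at least $2^i$ edges, its first or last $2^i$ edges lie in that ball. Each of them contributes $2^{-i}$ to every edge of the leg. □

### 6.2. One Round of Sampling

**Lemma 20.** *Given $u\in\mathbb R^E_{\ge0}$ and $\kappa>0$, one can compute in expected polynomial time a set $H\subseteq E$ and a matrix $W$ such that:*

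1. *$|H|=\tilde O(\|u\|_1/\kappa)$;*
2. *for every circulation $z$, the vector $z-Wz$ is a circulation supported on $H$;*
3. *$\|\mathrm{abs}(W)u\|_\infty=\tilde O(\kappa)$ and $\|\mathrm{abs}(W)u\|_1=\tilde O(\|u\|_1)$.*

*Proof.* Let $T$ be the tree from Lemma 8. Form a random set $\Gamma$ by including each edge independently. An edge with $u(e)>\kappa$ is always included, and any other edge is included with probability $1-\exp(-2u(e)/\kappa)$. Put
$$H=\bigcup_{e\in\Gamma}\big(\{e\}\cup T[e]\big).$$
Each inclusion probability is at most $2u(e)/\kappa$, so $\mathbb E|H|=\tilde O(\|u\|_1/\kappa)$. By Markov's inequality, item 1 holds with probability at least $3/4$.

*A cut inequality.* We claim that, with probability greater than $0.7$, all $U\subseteq V$ satisfy
$$u(\delta(U)\setminus\Gamma)\le\kappa\big(|\delta(U)\cap\Gamma|+|\delta(U)\cap T|\ln(4m)\big).\tag{7}$$
Let $\xi_e=-1$ if $e\in\Gamma$, and $\xi_e=u(e)/\kappa$ otherwise. If $u(e)\le\kappa$ and $q=\exp(-u(e)/\kappa)$, then
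$$\mathbb E\exp(\xi_e)=q+(1-q)(1+q)\exp(-1)\le1.$$
The same bound is immediate when $u(e)>\kappa$.

Fix a cut containing $j$ tree edges. By independence and Markov's inequality, $\sum_{e\in\delta(U)}\xi_e$ exceeds $j\ln(4m)$ with probability at most $(4m)^{-j}$. A cut is determined by its intersection with the spanning tree $T$, and every nonempty cut meets $T$. So (7) fails for some cut with probability at most
$$\sum_{j\ge1}\binom mj(4m)^{-j}\le\exp(1/4)-1<0.3.$$
Fix an outcome satisfying both item 1 and (7).

*Routing inside a component.* Every non-tree edge of $H$ is accompanied by its tree path. Thus the node set $C$ of any component of $(V,H)$ induces a subtree of $T$, all of whose edges lie in $H$. Let $r_C(v)$ be the node of $C$ nearest to $v$ in $T$.

The map $r_C$ fixes $C$. It identifies the two ends of every tree edge not contained in $C$, so it is constant on every other component. Consequently, for $U'\subseteq C$ and $U=r_C^{-1}(U')$,
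$$\delta(U)\cap(T\cup H)=\delta(U')\cap H.$$
Since $\Gamma\subseteq H$, inequality (7) gives
$$u(\delta(U)\setminus H)\le\kappa\,(1+\ln(4m))\,|\delta(U')\cap H|.\tag{8}$$

For every edge $g=(a,b)\notin H$, place a demand $u(g)$ between $r_C(a)$ and $r_C(b)$. The left side of (8) is exactly the demand separated by $U'$. Lemma 9 therefore gives unit flows $\varphi_{C,g}$ from $r_C(a)$ to $r_C(b)$, supported on the edges of $H$ inside $C$, with
$$\Big\|\sum_{g\notin H}u(g)\,\mathrm{abs}(\varphi_{C,g})\Big\|_\infty=O(\kappa\log^2m).\tag{9}$$
We take $\varphi_{C,g}=0$ when $r_C(a)=r_C(b)$. Otherwise, if $u(g)=0$, any such unit flow will do.

*The matrix $W$.* Define
$$W\mathbf 1_g=0\quad(g\in H),\qquad W\mathbf 1_g=\mathbf 1_g-\sum_C\varphi_{C,g}\quad(g\notin H).$$
For a circulation $z$, the vector
$$z-Wz=\sum_{g\in H}z(g)\mathbf 1_g+\sum_{g\notin H}z(g)\sum_C\varphi_{C,g}$$
is supported on $H$. Its net outflow at a node $v\in C$ is
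$$\sum_{g=(a,b)\in E}z(g)\big(\mathbf 1[r_C(a)=v]-\mathbf 1[r_C(b)=v]\big).$$
This is the net outflow of $z$ from the set $r_C^{-1}(v)$, which is zero. Item 2 follows.

Outside $H$, the vector $\mathrm{abs}(W)u$ equals $u$ and is at most $\kappa$. On $H$, it is $O(\kappa\log^2m)$ by (9). Its sum is therefore at most $\|u\|_1+O(|H|\kappa\log^2m)=\tilde O(\|u\|_1)$. This proves item 3.

Finally, a trial succeeds with probability greater than $0.45$. We can check the size of $H$ and search for flows satisfying (9) by linear programming, and we repeat until both succeed. □

### 6.3. From the Average to Every Column

*Proof of Theorem 14.* Take $\pi_{s,t}$ and $M$ from Lemma 19, and put $c=(M+I)\mathbf 1_E$. Then $c(e)\ge1$ for all $e$, and $c(E)=\tilde O(m)$. We will choose $\kappa>0$ below.

Let $Q_1$ be the matrix from Lemma 10 for the full edge set and $p=1$. The vector $\zeta_e=\mathbf 1_e-Q_1\mathbf 1_e$ is a circulation with $\|\zeta_e\|_1=O(\log m)$. Since $Q_1$ maps circulations to zero, every circulation $z$ satisfies
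$$z=\sum_ez(e)\,\zeta_e.\tag{10}$$

We build a matrix $Y$ in rounds. Let $E_1=E$. In round $i$, apply Lemma 20 to $\kappa$ and
$$u_i=\sum_{e\in E_i}c(e)\,\mathrm{abs}(\zeta_e),$$
obtaining $H_i$ and $W_i$. For some $\Lambda=\tilde O(1)$ independent of $i$ and $\kappa$,
$$\sum_{e\in E_i}c(e)\|W_i\zeta_e\|_1\le\|\mathrm{abs}(W_i)u_i\|_1\le\Lambda\,c(E_i).$$
For each $e\in E_i$ with $\|W_i\zeta_e\|_1\le2\Lambda$, set $Y\mathbf 1_e=W_i\zeta_e$. Let $E_{i+1}$ consist of the other edges of $E_i$. Then $c(E_{i+1})\le c(E_i)/2$, so all columns are defined after $O(\log m)$ rounds.

Let $H=\bigcup_iH_i$. Then $|H|\le\Lambda'm/\kappa$ for some $\Lambda'=\tilde O(1)$ independent of $\kappa$. Choosing $\kappa=2\Lambda'm/h$ gives $|H|<h$. The construction also gives
$$\|Y\|_1\le2\Lambda,\qquad\|\mathrm{abs}(Y)c\|_\infty\le\sum_i\|\mathrm{abs}(W_i)u_i\|_\infty=\tilde O(m/h).\tag{11}$$
Each $\zeta_e-Y\mathbf 1_e$ is a circulation supported on $H$. By (10), so is $z-Yz$ for every circulation $z$.

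Now let $P$ be a simple $s$–$t$ path. Put $z=\vec\pi_{s,t}-\vec P$ and $\varphi=\vec P+Yz$. Then $\vec\pi_{s,t}-\varphi=z-Yz$ is a circulation supported on $H$. Hence $\varphi$ is a unit $s$–$t$ flow that agrees with $\vec\pi_{s,t}$ outside $H$. By Lemma 19, $\mathrm{abs}(z)\preccurlyeq(M+I)\mathbf 1_P$, so
$$\mathrm{abs}(\varphi)\preccurlyeq N\mathbf 1_P,\qquad\text{where }N=I+\mathrm{abs}(Y)(M+I).$$
Thus $N$ is a certificate. By (11), $\|N\|_1=\tilde O(1)$ and $\|N\|_\infty=1+\|\mathrm{abs}(Y)c\|_\infty=\tilde O(m/h)$. □

## 7. Extension and Application

### 7.1. Startup Charges

*Proof of Theorem 3.* Put $q=(1+\sigma)^{1/\alpha}$. For $x,n\ge1$,
$$\frac{n(\sigma+x^\alpha)}{\sigma+n^\alpha x^\alpha}\le\frac{n\sigma}{\sigma+n^\alpha}+1\le\sigma^{1/\alpha}+1\le2q.$$
For $x=1$ and $n=\min\{K,q\}$, the left side is at least $n/2$. Together with $S_f(K)\le K$, this shows that $S_f(K)=\Theta(\min\{K,q\})$.

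Write $\rho=\rho_f(m)$. Equation (1) implies
$$\rho^{\alpha+1}=m^{\alpha-1}S_f(K_f)^\alpha,\qquad\rho^\alpha=m^{\alpha-1}\big(S_f(K_f)/K_f\big)^{\alpha-1}.$$
The first identity gives $\rho=O\big((q^\alpha m^{\alpha-1})^{1/(\alpha+1)}\big)$, and this is tight when $K_f\ge q$. The second gives $\rho\le m^{1-1/\alpha}$, and this is tight up to a constant when $K_f\le q$. Theorems 1 and 2 complete the proof. □

A polynomial ratio can also be exchanged for an additive term. Let $D=\max_kd_k$.

**Theorem 21.** *Let $f(x)=\sigma+x^\alpha$ and $\varepsilon\in[1/m,1]$. Backbone-Routing with $h=\varepsilon m$ has expected cost at most*
$$\tilde O(\varepsilon^{1-\alpha})\cdot\mathrm{OPT}+O\big(\varepsilon m(\sigma+D^\alpha)\big).$$

When $D^\alpha\le\sigma$, the additive term is an $O(\varepsilon)$ fraction of the static power of the whole network.

*Proof.* We use the notation of Section 5. Outside $H$, apply the bound $f(L)\le f(X_j)(1+(L/X_j)^\alpha)$ in place of Lemma 18. By (5), (6) and Lemma 17, the restriction of $\mu$ to $E\setminus H$ has support size and sum $\tilde O(|A_j|)$. The sum of its $\alpha$-th powers is $\tilde O(\varepsilon^{1-\alpha}|A_j|)$. By Lemma 6, (2) and (4), these edges have expected cost $\tilde O(\varepsilon^{1-\alpha})\mathrm{OPT}$.

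For $g\in H$, Lemma 6 gives
$$\mathbb E\,l_g^\alpha=O\big(D^{\alpha-1}\mathbb El_g+(\mathbb El_g)^\alpha\big)=O\big(D^\alpha+(\mathbb El_g)^\alpha\big).$$
By Lemmas 15 and 16, $\mathbb El_g\le2(Bx)(g)$. The Riesz–Thorin inequality $\|N\|_\alpha^\alpha\le\|N\|_1\|N\|_\infty^{\alpha-1}$ gives $\|Bx\|_\alpha^\alpha=\tilde O(\varepsilon^{1-\alpha})\|x\|_\alpha^\alpha$, and $\|x\|_\alpha^\alpha\le\mathrm{OPT}$. The startup charges on $H$ total at most $\varepsilon m\sigma$. □

### 7.2. Unknown Exponents

*Proof of Theorem 4.* Every $f_p(x)=x^p$ with $p\in[\beta,\alpha]$ belongs to $\mathcal F_\alpha$. It satisfies $S_{f_p}(K)=\max\{1,K^{1-p}\}\le K^{1-\beta}$, with equality for $p=\beta$. Choose
$$K=m^{(\alpha-1)/(\alpha^2-\beta)}\in[1,m^{1/\alpha}],$$
so that $(m/K^\alpha)^{\alpha-1}=K^{\alpha-\beta}$. Theorem 1 gives one template with ratio $\tilde O(K^{\alpha-\beta})$ for all these functions. By Lemma 11, applied to $x^\alpha$ and $x^\beta$, there is a network on which every algorithm has ratio $\Omega(K^{\alpha-\beta})$ for one of the two. □

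### 7.3. Random Bits

*Proof of Theorem 5.* The lower bound follows from Theorem 2 and Lemma 12. For the upper bound, apply Theorem 1 with $K=\min\{K_f,2^{b/\alpha}\}$. The template uses at most $b$ bits. The first term of its ratio is $\max\{\rho_f(m),(m/2^b)^{\alpha-1}\}$, and the second is at most $\rho_f(m)$. □

## 8. Conclusion

For a cost function of degree $\alpha$, the optimal ratio of oblivious integral routing is determined, up to polylogarithmic factors, by the saving $S_f$ from merging equal loads. Fixed paths together with a backbone of fewer than $K_f^\alpha$ edges attain this ratio. Neither a shared seed nor knowledge of a request's own demand improves it by more than a polylogarithmic factor.

We have not optimized the logarithmic factors. Theorem 1 also applies when $f(x)/x^\alpha$ tends to zero, but we do not claim that it is tight there. The optimal ratio when different edges have different cost functions also remains open.
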